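# The Exact Minimax Coverage Error of Feature Fitted Online Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence intervals for a deep forecaster can be built from a quantile model fitted on its features and then corrected online. Huang and Qiu bound the mean absolute coverage error (MACE) of such intervals by a multiple of $\sqrt{\sigma+Mh/T}$. Here $\sigma$ is the root mean square error of the quantile model, $h$ the feedback delay, $T$ the deployment time and $M$ a bound on the errors. We determine the best possible MACE, including its leading constant. The data may be arbitrarily dependent, and we assume only that conditional coverage is $L$-Lipschitz in the interval half-width. If the best of $N$ quantile models has error $\sigma$, the minimax MACE at level $1-\alpha$ is asymptotic to

$$\rho=\sqrt{L^2\sigma^2+2\alpha(1-\alpha)\,h\ln N/T}.$$

If the number of misses must also stay within $hB$ of its target on every data sequence, the minimax MACE is asymptotic to

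$$\inf_{0<\theta<\pi/2}\Big\{\frac{\kappa\theta}{\sin2\theta}+\frac{\rho^2}{2\kappa\theta\tan\theta}\Big\},\qquad \kappa=\frac{\alpha(1-\alpha)}{B}.$$

We obtain the corresponding formula for linear heads on the features. The optimal algorithm is deterministic, and its only feedback is whether each interval covered.

## 1 Introduction

Forecasts of traffic, weather or electricity demand are easier to act on when they come with confidence intervals. Retraining a deep forecaster for this purpose is expensive. A cheaper approach is to freeze the network, predict the quantiles of its errors from its features, and adjust the intervals during deployment.

We ask two things of such intervals. The first is **long-run validity**: the fraction of covered values should stay near $1-\alpha$ whatever the data do. The second is **per-step accuracy**: each interval $C_t$ should cover with probability near $1-\alpha$, given what is known when it is issued. Accuracy is measured by

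$$\mathrm{MACE}=\frac1T\sum_{t=1}^T\big|P(y_t\in C_t\mid\text{information at time }t)-(1-\alpha)\big|.$$

Huang and Qiu [1] address both requirements with FFDCI, which adds an online gradient correction to a feature fitted quantile model. Their main theorem states that, for a suitable learning rate,

$$\mathrm{MACE}\le c\sqrt{\sigma+Mh/T}.\tag{1}$$

They assume bounded errors and Lipschitz coverage, and their proof also uses a positive lower bound on the error density. Later work found the optimal order of the per-step error for independent drifting data, up to logarithms [7], and for i.i.d. data under a long-run validity constraint [8]. Those results concern one-step prediction and average over the current feature. They do not say how the error of a quantile model limits MACE.

Our goal is to *find the smallest attainable MACE as an explicit function of model error, model complexity, delay and the required long-run validity*. The contributions are as follows.

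**Algorithmic Contributions.** We propose the **F**eature **P**osterior **C**onfidence **I**nterval (FPCI). It reweights candidate quantile models with a clipped logistic likelihood and steers its nominal level to keep the miss count near its target.

**Theoretical Contributions.** FPCI is valid on every sequence (Theorem 3.1). It replaces $\sqrt\sigma$ in (1) by $L\sigma$, where $\sigma$ is now the error of the best candidate, with neither bounded errors nor a density lower bound (Theorem 3.3 and Corollary 3.4). Our main result, Theorem 3.5, gives the exact asymptotic minimax MACE and shows that FPCI attains it.

## 2 Method

### 2.1 Key idea

The proof of (1) passes from pinball regret to squared quantile error, and from there to coverage error. We work with the signed coverage error $e_t$ directly. Suppose a model is at distance $\Delta_t$ from the true quantile, and let $\psi_t\in[-1,1]$ be a scaled and clipped difference between our half-width and the model's. For a free parameter $r>0$ we show that

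$$|e_t|\le\Big(\psi_te_t-\frac r2\psi_t^2\Big)+\frac r2+\frac{L^2\Delta_t^2}{2r}.$$

The bracket is linear in $e_t$. In expectation, $e_t$ can therefore be replaced by the observed coverage indicator minus $1-\alpha$. The bracket is then controlled by a log-likelihood ratio, and Bayesian weighting bounds these ratios for all models at once. Optimizing $r$ makes the model error and the learning cost add in squares.

### 2.2 Problem definition

As in [1], each dimension and each prediction step $j$ is treated separately, so we drop both indices. Write

$$\tau=1-\alpha\in(0,1),\qquad v=\alpha(1-\alpha).$$

At time $t$ we receive a point forecast $\hat y_t$ and a feature $z_t$. We choose a half-width $q_t\in[-\infty,\infty]$ and output $C_t=\{y:|y-\hat y_t|\le q_t\}$. The score $s_t=|y_t-\hat y_t|$ can first be used at time $t+h$. In the notation of [1], $h=j+1$.

Let $(\mathcal G_t)$ be a filtration such that $\hat y_t$, $z_t$ and $s_{t-h}$ are $\mathcal G_t$-measurable. A *rule* chooses $q_t$ as a measurable function of the data observed so far. Put

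$$F_t(q)=P(s_t\le q\mid\mathcal G_t),\qquad e_t=F_t(q_t)-\tau,\qquad g_t=\mathbb I(s_t\le q_t)-\tau.$$

Then $\mathbb E[g_t\mid\mathcal G_t]=e_t$ and $\mathrm{MACE}=T^{-1}\sum_t|e_t|$. By Jensen's inequality, a bound on $\mathbb E\,\mathrm{MACE}$ also holds when coverage is conditioned on less information.

A rule is **$B$-valid** if, on every data sequence,

$$\Big|\sum_{t=1}^{T'}g_t\Big|\le hB\qquad\text{for all }T'\le T.$$

A *quantile model* is a function $f$ of the feature, with output $f_t=f(z_t)$. For continuous $F_t$, its error is

$$\Delta_t(f)=\operatorname{dist}\big(f_t,\{q:F_t(q)=\tau\}\big),\qquad \sigma(f)^2=\frac1T\sum_{t=1}^T\mathbb E\,\Delta_t(f)^2.$$

When the quantile is unique, $\sigma(f)^2$ is the expectation of the mean square error used in [1].

### 2.3 Turn quantile models into experts

An *expert* is a triple $k=(f,\lambda,r)$ consisting of a quantile model, a slope $\lambda>0$ and a height $r>0$. We take countably many experts, with weights $w_k>0$ satisfying $\sum_kw_k\le1$. Let $\operatorname{clip}$ denote projection onto $[-1,1]$, and define

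$$\psi_t^k(q)=\operatorname{clip}\Big(\frac{\lambda(q-f_t)}r\Big),\qquad \eta_k=\frac r{v+r/3},\qquad p(x)=\frac{\tau e^x}{\alpha+\tau e^x}.$$

Expert $k$ predicts that half-width $q$ covers with probability $p_t^k(q)=p(\eta_k\psi_t^k(q))$. None of these predictions is assumed to be correct.

### 2.4 Update the interval during deployment

A parameter $\omega\in(0,1]$ determines how tightly long-run coverage is enforced. Set

$$c_\omega=-\ln\cos\omega,\qquad a_\omega=\ln\frac{\alpha\sin(\omega\tau)}{\tau\sin(\omega\alpha)},$$

$$H(x)=e^{a_\omega x}\cos(\omega x)\,\mathbb I\Big(|x|<\frac\pi{2\omega}\Big),\qquad \bar H(x)=\tau H(x+\alpha)+\alpha H(x-\tau).$$

The algorithm keeps one set of weights and one counter for each residue class of $t$ modulo $h$.

**Algorithm 1 (FPCI).** Set $W_t(k)=w_k$ and $Q_t=0$ for $t\le h$. For $t=1,2,\dots$:

1. Compute the nominal level $\tau_t=\tau H(Q_t+\alpha)/\bar H(Q_t)$.
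2. Form the average prediction $\bar p_t(q)=\sum_kW_t(k)p_t^k(q)\big/\sum_kW_t(k)$.
3. Output the half-width $q_t=\inf\{q\in[-\infty,\infty]:\bar p_t(q)\ge\tau_t\}$, with $\inf\emptyset=\infty$.
4. When the outcome arrives, set $Q_{t+h}=Q_t+g_t$ and

$$W_{t+h}(k)=W_t(k)\times\begin{cases}p_t^k(q_t)/\tau,&y_t\in C_t,\\ (1-p_t^k(q_t))/\alpha,&y_t\notin C_t.\end{cases}$$

Lemma B.1 shows that $\bar H(Q_t)>0$ throughout. Step 3 is a search in one variable for a continuous nondecreasing function.

### 2.5 Benefits of the proposed approach

**Against FFDCI.** The bound (1) depends on one model fitted before deployment. FPCI competes with whichever candidate is best during deployment. If some candidate is correct, its MACE tends to zero even when the original fit has become inaccurate.

**Against other online conformal methods.** The guarantees condition on the current feature and need no independence, stationarity or mixing. Validity is also enforced at the smallest possible asymptotic cost. For comparison, the general truncation bound of [8] doubles the error of the base rule.

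## 3 Theoretical Results

All proofs are in Appendix B.

### 3.1 Bound of average coverage

**Theorem 3.1 (Coverage guarantee).** *FPCI is $\pi/(2\omega)$-valid. If every expert has height at most $r_*$, it is also $B$-valid for*

$$B=3+\frac1\omega\arctan\frac{r_*}{v\omega}.$$

For fixed $\omega$, the empirical coverage is therefore within $O(h/T)$ of $1-\alpha$, with no assumption on the data.

### 3.2 Bound of MACE

**Assumption 3.2.** Almost surely, every $F_t$ is $L$-Lipschitz on $\mathbb R$.

This is the Lipschitz assumption of [1].

**Theorem 3.3 (Bound of MACE).** *Under Assumption 3.2, for every expert $k=(f,\lambda,r)$ with $\lambda\ge L$, FPCI satisfies*

$$\mathbb E\,\mathrm{MACE}\le\frac r2+\frac{\lambda^2\sigma(f)^2+2vD}{2r}+\frac D3,\qquad D=\frac hT\Big(\ln\frac1{w_k}+\omega\Big)+vc_\omega.\tag{2}$$

Using many slopes and heights removes the need to know $L$ or $\sigma$.

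**Corollary 3.4 (No tuning).** *Let $T\ge h$ and $\omega=\sqrt{h/T}$, and let $\mathcal F$ contain $N$ models. For $f\in\mathcal F$ and integers $a\ge2$ and $b$, give the expert*

$$\big(f,\ (1+1/a)^b,\ 2av\omega\big)\quad\text{the weight}\quad \frac1{3Na(a+1)(1+|b|)^2}.$$

*Then $|T^{-1}\sum_tg_t|\le\frac\pi2\sqrt{h/T}$ on every sequence. Under Assumption 3.2, with $c_L=4+\ln(1+|\ln L|)$,*

$$\mathbb E\,\mathrm{MACE}\le\min_{f\in\mathcal F}\sqrt{L^2\sigma(f)^2+\frac{2vh\ln N}T}+\frac{h\ln N}{3T}+\Big(7v+\frac{c_L}{3v}\Big)\sqrt{\frac hT}.$$

The setting of [1] is $N=1$, where this bound is $L\sigma+O(\sqrt{h/T})$. Since $\mathrm{MACE}\le1$, it implies a bound of the form (1), with a better power of $\sigma$. An uncorrected model also has expected MACE at most $L\sigma$, but it has no validity guarantee and cannot benefit from other candidates.

### 3.3 Exact minimax value of MACE

For a class $\mathcal F$ of models, define

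$$\mathcal R(\mathcal F,\sigma,B)=\inf_{B\text{-valid rules}}\ \sup\ \mathbb E\,\mathrm{MACE}.$$

The supremum is over processes that satisfy Assumption 3.2 and have $\sigma(f)\le\sigma$ for some $f\in\mathcal F$. We call these processes *admissible*. Rules may know all parameters and may use the numerical values of past scores. The case $B=\infty$ imposes no validity constraint.

We consider finite classes and the class $\mathcal F_d$ of *linear heads*. For the latter, the feature is $z_t=(\hat q_t,\zeta_t)$, where $\hat q_t$ is a pre-fitted quantile and $\zeta_t\in\mathbb R^d$ satisfies $\|\zeta_t\|_1\le1$. The models are $\hat q_t+\langle\beta,\zeta_t\rangle$ with $\beta\in[-R,R]^d$.

Define $\mathcal V(\rho,0)=\rho$ and, for $\kappa>0$,

$$\mathcal V(\rho,\kappa)=\inf_{0<\theta<\pi/2}\Big\{\frac{\kappa\theta}{\sin2\theta}+\frac{\rho^2}{2\kappa\theta\tan\theta}\Big\}.\tag{3}$$

**Theorem 3.5 (Minimax MACE).** *Fix $\alpha$, $L$ and $R$. Let the other parameters vary along any sequence with $\sigma\to0$ and $B\to\infty$, allowing $\sigma=0$ and $B=\infty$.*

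*(a) If $N\to\infty$ and $h\ln N/T\to0$, then*

$$\sup_{|\mathcal F|\le N}\mathcal R(\mathcal F,\sigma,B)=(1+o(1))\,\mathcal V\Big(\rho,\frac vB\Big),\qquad \rho^2=L^2\sigma^2+\frac{2vh\ln N}T.$$

*(b) If $T/(hd)\to\infty$, then*

$$\mathcal R(\mathcal F_d,\sigma,B)=(1+o(1))\,\mathcal V\Big(\rho,\frac vB\Big),\qquad \rho^2=L^2\sigma^2+\frac{vhd}T\ln\frac T{hd}.$$

*FPCI attains both values. The lower bounds hold even when all scores and model outputs lie in $[0,2R+2/L]$.*

To interpret (3), put $r=\kappa\theta\tan\theta$, which ranges over $(0,\infty)$. The expression in braces becomes $r/2+(\rho^2+\kappa^2\theta^2)/(2r)$. Together with $\sin2\theta\le2\theta$, this gives

$$\max\{\rho,\kappa/2\}\le\mathcal V(\rho,\kappa)\le\sqrt{\rho^2+\pi^2\kappa^2/4},\qquad \mathcal V(c\rho,\kappa)\ge c^2\,\mathcal V(\rho,\kappa)\quad(0\le c\le1).\tag{4}$$

There are three regimes.

- If $B\rho\to\infty$, the minimax MACE is asymptotic to $\rho$. Validity is free to first order, and model error and learning cost add in squares.
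- If $B\rho\to0$, taking $\theta$ small in (3) shows that the value is asymptotic to $v/(2B)$.
- If $B\rho$ is of order one, formula (3) gives the exact trade-off between validity and accuracy.

The lower bounds hold under the two assumptions stated in [1]. They also show that the factor $h$ is necessary, as is the logarithm in (b) even for $d=1$.

## 4 Conclusion

We have found the asymptotic minimax MACE of feature fitted intervals in terms of model error, model complexity, delay and the tolerance for long-run miscoverage. One deterministic algorithm attains it.

The work is theoretical and includes no experiments. Optimality is among intervals centered at the point forecast, and it is a worst-case statement over dependent processes. The tuning that attains the full curve (3) uses $L$ and $\sigma$, whereas Corollary 3.4 attains $\rho$ without them. For linear heads we use a grid whose size is exponential in $d$, and we have not obtained the exact constant in polynomial time.

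## Appendix A. Related Work

### A.1 Online conformal prediction and per-step coverage

Adaptive conformal inference [2] obtains long-run validity by adjusting a nominal level after each outcome. Conformal PID control [5] adds a forecast of the score and a tangent-shaped error integrator. The per-step coverage bounds in [3, 4] are derived from pinball regret under a lower bound on the density, and [1] follows this route. Areces et al. [6] learn a linear quantile model online and obtain conditional guarantees for stochastic data when the model is correctly specified.

Liang, Ren and Chen [7] obtain minimax rates, up to logarithms, for independent data with change points or bounded drift. They restrict how the whole score distribution moves, while we restrict how well one conditional quantile can be predicted. Neither setting contains the other.

The closest work on the cost of validity is by Gui, Barber and Ma [8]; see also [9]. They show that requiring long-run error $O(t^{-\beta})$ forces cumulative per-step error of order $T^{\max\{1/2,\beta\}}$ on i.i.d. data. Their tolerance grows with time, and ours is fixed over the deployment. The order $1/B$ in Theorem 3.5 is the counterpart of their $T^\beta$ term. To our knowledge, its exact interaction with model error, complexity and delay is new.

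### A.2 Conformal prediction for multi-step time series

Running $h$ interleaved copies is a standard way to handle delay [12], and it is used for conformal prediction in [11]. He and Yang [10] prove conditional coverage bounds and minimax calibration rates for multi-step forecasts of stationary mixing series.

### A.3 Bayesian search and defensive forecasting

Reweighting hypotheses after a threshold comparison goes back to probabilistic bisection [13, 14]. Gretta and Price [16] use it to obtain the sharp, capacity-based constant for locating one fixed quantile. The factor $2v\ln N$ here has the same information-theoretic origin, and the splits in our lower bound follow the idea of posterior matching [15].

Choosing a forecast so that a mixture of bets cannot grow is the principle of defensive forecasting [17], which is applied to quantiles in [18]. Our nominal level comes from the classical Doob transform that confines a random walk to an interval. For small $\omega$ it is approximately $\tau-v\omega\tan(\omega Q_t)$, a tangent integrator of the kind proposed in [5].

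## Appendix B. Proofs

Let $g$ denote a random variable equal to $\alpha$ with probability $\tau$ and to $-\tau$ with probability $\alpha$. It has mean $0$ and variance $v$, and $|g|\le1$.

The function $-\ln(\cos x)/x^2$ increases on $(0,1]$, because its power series has nonnegative coefficients. Also, $\cos\omega\le(\sin x)/x\le1$ for $0<x\le\omega$. Hence

$$|a_\omega|\le c_\omega\le0.62\,\omega^2,\qquad -\ln\cos(\omega g)\le c_\omega g^2,\qquad H\le e^\omega.\tag{5}$$

**Lemma B.1.** *On every sequence, $H(Q_t)>0$ and $\bar H(Q_t)>0$ for all $t$. After $n$ updates in a residue class, the total weight in that class is at most $\exp(\omega+vc_\omega n)$.*

*Proof.* Suppose $H(x)>0$. Then $|\omega(x+g)|<3\pi/2$, so $H(x+g)\ge e^{a_\omega(x+g)}\cos(\omega(x+g))$. The definition of $a_\omega$ gives $\mathbb E[e^{a_\omega g}\sin\omega g]=0$. The addition formula, Jensen's inequality and (5) now yield

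$$\bar H(x)\ge H(x)\,\mathbb E[e^{a_\omega g}\cos\omega g]\ge H(x)\,e^{\mathbb E\ln\cos\omega g}\ge H(x)\,e^{-vc_\omega}.$$

Assume inductively that $H(Q_t)>0$, and put $Z_t=\sum_kW_t(k)$. The function $\bar p_t$ is continuous on $[-\infty,\infty]$ by dominated convergence. There are three possibilities:

- If $q_t$ is finite, then $\bar p_t(q_t)=\tau_t$.
- If $q_t=\infty$, the interval covers and $\bar p_t(q_t)\le\tau_t$.
- If $q_t=-\infty$, the interval misses and $\bar p_t(q_t)\ge\tau_t$.

Thus $Z_{t+h}/Z_t$ is at most $\tau_t/\tau$ after a cover and at most $(1-\tau_t)/\alpha$ after a miss. In both cases,

$$0<\frac{Z_{t+h}}{Z_t}\le\frac{H(Q_{t+h})}{\bar H(Q_t)}\le e^{vc_\omega}\frac{H(Q_{t+h})}{H(Q_t)}.$$

This proves $H(Q_{t+h})>0$. Multiplying along the class proves the weight bound, since the initial weight is at most $1$, $H(0)=1$ and $H\le e^\omega$. ∎

**Lemma B.2.** *Let $F$ be a $\lambda$-Lipschitz distribution function with $F(q^*)=\tau$. For $f\in\mathbb R$, $r>0$ and $q\in[-\infty,\infty]$, put $e=F(q)-\tau$, $\Delta=|f-q^*|$ and $\psi=\operatorname{clip}(\lambda(q-f)/r)$. Then*

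$$|e|\le\psi e-\frac r2\psi^2+\frac r2+\frac{\lambda^2\Delta^2}{2r}.$$

*Proof.* By reflection we may assume $e\ge0$. The claim becomes

$$(1-\psi)\Big(e-\frac{r(1+\psi)}2\Big)\le\frac{\lambda^2\Delta^2}{2r}.$$

This is clear if $e=0$ or $\psi=1$. Otherwise $q^*<q<\infty$ and $\lambda(q-f)\le r\psi$, so $e\le\lambda(q-q^*)\le r\psi+\lambda\Delta$. The left side is then at most $\lambda\Delta(1-\psi)-r(1-\psi)^2/2$. The maximum of this quadratic is $\lambda^2\Delta^2/(2r)$. ∎

### B.1 Proof of Theorem 3.1

Every partial sum of the $g_t$ is a sum of $h$ counters, so it suffices to bound $|Q_t|$. Lemma B.1 gives $|Q_t|<\pi/(2\omega)$.

For the second claim, put $\eta_*=r_*/v$ and $x_*=1+\omega^{-1}\arctan(\eta_*/\omega+\omega)$. Every value of $\bar p_t$ lies in $[p(-\eta_*),p(\eta_*)]$. Suppose $Q_t\ge x_*$. Either $\tau_t=0$, or

$$\operatorname{logit}\tau_t-\operatorname{logit}\tau=\ln\frac{H(Q_t+\alpha)}{H(Q_t-\tau)}=a_\omega-\int_{Q_t-\tau}^{Q_t+\alpha}\omega\tan(\omega x)\,dx<\omega^2-(\eta_*+\omega^2)=-\eta_*.$$

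In both cases $\tau_t<p(-\eta_*)$, so $q_t=-\infty$ and the counter decreases. In the same way, $Q_t\le-x_*$ forces $q_t=\infty$ and an increase. Steps have size at most one, so $|Q_t|\le x_*+1$. Since $\arctan$ is $1$-Lipschitz, $x_*+1\le3+\omega^{-1}\arctan(\eta_*/\omega)$. ∎

### B.2 Proof of Theorem 3.3 and Corollary 3.4

**Step 1: a bound on every sequence.** Fix the expert $k$, and write $\eta=\eta_k<3$ and $\psi_t=\psi_t^k(q_t)$. Let $\Lambda(x)=\ln\mathbb Ee^{xg}$. Substituting the two possible outcomes shows that

$$W_{t+h}(k)=W_t(k)\exp\big(\eta\psi_tg_t-\Lambda(\eta\psi_t)\big).$$

For $i\ge2$ we have $\mathbb E|g|^i\le v$ and $i!\ge2\cdot3^{i-2}$. Expanding the exponential gives

$$\Lambda(\eta\psi_t)\le\frac{v\eta^2\psi_t^2}{2(1-\eta/3)}=\frac{\eta r\psi_t^2}2.$$

A single weight is at most the total weight. Apply Lemma B.1 in each residue class, take logarithms and add. This gives

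$$\frac1T\sum_{t=1}^T\Big(\psi_tg_t-\frac r2\psi_t^2\Big)\le\frac D\eta=\frac{vD}r+\frac D3.\tag{6}$$

**Step 2: expectations.** Apply Lemma B.2 to $F_t$, taking $q^*$ to be the $\tau$-quantile nearest to $f_t$. Since $\psi_t$ is $\mathcal G_t$-measurable, $\mathbb E\psi_te_t=\mathbb E\psi_tg_t$. Averaging over $t$ and using (6) proves (2).

**Step 3: the corollary.** The weights sum to less than one, because $\sum_{b\in\mathbb Z}(1+|b|)^{-2}<3$. The coverage claim follows from Theorem 3.1.

Fix $f$ with $\sigma(f)<\infty$, let $\rho_f$ be the square root in the claimed bound, and put $r_0=2v\omega$. Choose

$$a=\lceil\rho_f/r_0\rceil+2,\qquad b=\Big\lceil\frac{\ln L}{\ln(1+1/a)}\Big\rceil.$$

The corresponding expert has $L\le\lambda\le(1+1/a)L$ and $r=ar_0\le\rho_f+3r_0$. By (5), $2v^2c_\omega\le r_0^2$. Since $\rho_f+r_0\le(a-1)r_0$,

$$\lambda^2\sigma(f)^2+\frac{2vh\ln N}T+2v^2c_\omega\le(1+1/a)^2(\rho_f+r_0)^2\le r^2.$$

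Next, $1+|b|\le2a(1+|\ln L|)$. Therefore

$$J:=\ln\frac1{Nw_k}+\omega\le\ln\big(12a^3(a+1)\big)+1+2\ln(1+|\ln L|)\le ac_L.$$

If $r\ge1$, the claim follows from $\mathrm{MACE}\le1\le\rho_f+6v\omega$. Otherwise $a<1/r_0$, and (2) gives

$$\mathbb E\,\mathrm{MACE}\le r+\frac{vhJ}{Tr}+\frac{h(\ln N+J)}{3T}+\frac{vc_\omega}3\le\rho_f+\frac{h\ln N}{3T}+7v\omega+\frac{c_Lh}{\omega T}\Big(\frac12+\frac1{6v}\Big).$$

Finally, $h/(\omega T)=\omega$, and $\frac12+\frac1{6v}\le\frac1{3v}$ because $v\le1/4$. ∎

### B.3 Proof of Theorem 3.5: upper bounds

If $B=\infty$, replace it by $\rho^{-2}$. By (4), this changes $\mathcal V$ by a factor $1+o(1)$. So assume $B<\infty$, and put $\kappa=v/B$.

For (a), choose $\theta$ attaining (3) within a factor $1+o(1)$. Set

$$\omega=\frac\theta{B-3},\qquad r=v\omega\tan\theta,$$

and use the experts $(f,L,r)$, $f\in\mathcal F$, with weights $1/N$. By Theorem 3.1 this rule is $B$-valid.

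Uniformly in $\theta$, we have $\omega\to0$, $v\omega=(1+o(1))\kappa\theta$ and $2c_\omega=(1+o(1))\omega^2$. Also $\omega=o(\ln N)$. Thus, for every admissible process, (2) gives

$$\mathbb E\,\mathrm{MACE}\le(1+o(1))\Big(\frac{\kappa\theta\tan\theta}2+\frac{\rho^2+\kappa^2\theta^2}{2\kappa\theta\tan\theta}\Big)+O(\rho^2+\kappa^2)=(1+o(1))\,\mathcal V(\rho,\kappa).$$

The last step uses (4) and $\rho,\kappa\to0$.

For (b), put $n_d=T/(hd)$. Restrict each coordinate of $\beta$ to $\lceil\sqrt{n_d}\rceil+1$ equally spaced values in $[-R,R]$. Rounding $\beta$ changes every model output by at most $R/\sqrt{n_d}$, so it increases $\sigma(f)$ by at most $R/\sqrt{n_d}=o(\rho)$. The grid size $N$ satisfies $2\ln N=(1+o(1))d\ln n_d$. Applying (a) to the grid finishes the proof. ∎

### B.4 Proof of Theorem 3.5: lower bounds

Let $\Gamma$ consist of $m$ equally spaced points of $[-R,R]$, including the endpoints. We first treat the linear heads with $\beta\in\Gamma^d$, along a sequence satisfying

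$$m\to\infty,\qquad m\rho\to0,\qquad\text{where now}\quad\rho^2=L^2\sigma^2+\frac{2vhd\ln m}T.\tag{7}$$

Fix a $B$-valid rule and $\varepsilon\in(0,1)$, and put $\kappa=v/B$. All estimates hold far enough along the sequence and are uniform in the rule. Implied constants may depend on $\varepsilon$.

Steps 1–3 construct a random admissible process governed by two controls. Step 4 chooses the controls. Step 5 chooses the grid.

**Step 1: blocks and two score distributions.**

Divide time into $n=\lfloor T/h\rfloor$ blocks of length $h$ and possibly one incomplete block. By (7), $n\rho^2\ge v\ln m$. Set $\hat y_t=0$ and $\hat q_t=q^\circ:=R+1/L$. All observations in block $b$ equal a single nonnegative score $S_b$.

Put $\ell=\lceil2v\ln m/\rho^2\rceil$. The first $d\ell$ blocks, truncated at $n$, form consecutive *learning segments* of length $\ell$. In segment $i$, the feature $\zeta_t$ is the $i$-th unit vector. In the remaining $n'=(n-d\ell)_+$ blocks and in the incomplete block, $\zeta_t=0$. By (7),

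$$\rho^2n'\le L^2\sigma^2T/h.\tag{8}$$

For $t$ in block $b$, the available scores are exactly $S_1,\dots,S_{b-1}$, and we let these generate $\mathcal G_t$. Write $A_b$, $\bar e_b$ and $\bar g_b$ for the averages of $|e_t|$, $e_t$ and $g_t$ over block $b$.

The *controls* are $r_b\in[0,\rho/\varepsilon]$ and $\phi_b\in[-1,1]$, both functions of $S_1,\dots,S_{b-1}$. With $u_b=r_b^2(1-\phi_b^2)$, we require that every set $\mathcal I$ of consecutive blocks satisfies

$$\sum_{b\in\mathcal I}u_b\le(1-\varepsilon)\rho^2|\mathcal I|+2\sqrt{\ln m}.\tag{9}$$

For any such controls, we will construct a mixture of admissible processes under which

$$\sum_{b=1}^n\mathbb E[A_b+\phi_b\bar e_b]\ge\sum_{b=1}^n\mathbb E[r_b(1-\phi_b^2)]-o(n\rho).\tag{10}$$

Take a small $r\ge0$ and a *cut* $c$ such that $[c-r/L,c+r/L]\subset[q^\circ-R,q^\circ+R]$. For $x\in[-1,1]$, define the probability vector

$$P_x=(\tau-r-xr,\ \ 2r,\ \ \alpha-r+xr).$$

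For $\xi=\pm1$, let $G^\xi$ be the distribution function that spreads the three masses of $P_\xi$ uniformly over

$$[0,1/L],\qquad[c-r/L,\ c+r/L],\qquad[q^\circ+R,\ q^\circ+R+1/L].$$

Both functions are $L$-Lipschitz. Moreover, $G^+=\tau$ on $[c+r/L,q^\circ+R]$ and $G^-=\tau$ on $[q^\circ-R,c-r/L]$. When $r=0$, every model output is an exact quantile. We call this the *neutral* law and use it in the incomplete block.

For every $q\in[-\infty,\infty]$,

$$(\tau-G^+(q))_++(G^-(q)-\tau)_+\ge2r.$$

Equality holds on $[q^\circ-R,q^\circ+R]$, and outside that interval one of the two terms is at least $2r$.

Now let $\xi$ be random with mean $\bar\phi$, and put $e=G^\xi(q)-\tau$ for a fixed $q$. Since $|e|+\phi e=(1+\phi)e_++(1-\phi)(-e)_+$,

$$\mathbb E[|e|+\phi e]\ge r\min\{(1+\bar\phi)(1-\phi),\ (1-\bar\phi)(1+\phi)\}\ge r(1-\phi^2)-2r|\bar\phi-\phi|.\tag{11}$$

**Step 2: the learning segments.**

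Draw $\beta$ uniformly from $\Gamma^d$. Before block $b$ of segment $i$, consider the posterior of $\beta_i$ given the earlier scores, and let $M_b$ be its largest mass. This posterior is uniform when the segment starts.

Choose the cut $c_b$ to be $q^\circ$ plus the midpoint of two neighboring points of $\Gamma$, and put $\xi_b=\operatorname{sign}(q^\circ+\beta_i-c_b)$. Among these cuts, take the first one for which the posterior mean $\bar\phi_b$ of $\xi_b$ is closest to $\phi_b$. Moving the cut past one point changes this mean by at most $2M_b$, and the extreme cuts give means within $2M_b$ of $\pm1$. Hence

$$|\bar\phi_b-\phi_b|\le2M_b.\tag{12}$$

Draw $S_b$ from $G^{\xi_b}$ with parameters $(c_b,r_b)$. Since $m\rho\to0$, we have $r_b/L\le R/(m-1)$. The model $\beta$ therefore has $\Delta_t=0$ throughout these segments.

We claim that $\mathbb EM_b\to0$ uniformly in $b$. Fix $0<\delta\le\varepsilon^3/8$. Let $\nu$ be the first block of the segment with $M_b>\delta$, or its last block if there is none. Sums in the rest of this step run over the segment.

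Let $Y_b$ indicate which of the three intervals contains $S_b$. The position of $S_b$ inside that interval carries no further information about $\beta_i$. Before block $\nu$, the posterior mass of the true $\beta_i$ is therefore

$$\frac1m\exp\sum_{b<\nu}X_b,\qquad X_b=\ln\frac{P_{\xi_b}(Y_b)}{P_{\bar\phi_b}(Y_b)},$$

with $X_b=0$ on the middle interval. We have $|X_b|=O(\rho)$. A Taylor expansion of the Kullback–Leibler divergence, with $1/\tau+1/\alpha=1/v$, gives

$$\mathbb E[X_b\mid\beta,S_1,\dots,S_{b-1}]=(1+O(\rho))\,\frac{r_b^2(\xi_b-\bar\phi_b)^2}{2v}.$$

The martingale part of $\sum_{b<\nu}X_b$ has variance $O(\ell\rho^2)=O(\ln m)$. To bound the sum of the conditional means, write

$$\sum_{b<\nu}r_b^2(\xi_b-\bar\phi_b)^2=\sum_{b<\nu}r_b^2(1-\bar\phi_b^2)-\sum_ba_b(\xi_b-\bar\phi_b),\qquad a_b=2r_b^2\bar\phi_b\,\mathbb I(b<\nu).\tag{13}$$

For $b<\nu$, (12) gives $r_b^2(1-\bar\phi_b^2)\le u_b+4\delta\rho^2/\varepsilon^2\le u_b+\varepsilon\rho^2/2$. By (9), the first sum on the right of (13) is at most $(1-\varepsilon/2+o(1))\,2v\ln m$.

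We bound the second sum in mean square. Let $\operatorname{Cov}_{b'}$ denote covariance given the scores before block $b'$. For fixed $b$, the conditional means of $\xi_b$ given successive scores form a martingale in $[-1,1]$. If $b'>b$ and $S_{b'}$ falls in the first interval, Bayes' formula shows that its increment is

$$-r_{b'}\operatorname{Cov}_{b'}(\xi_b,\xi_{b'})\big/P_{\bar\phi_{b'}}(1).$$

This event has conditional probability $P_{\bar\phi_{b'}}(1)\le1$. The expected squared increments sum to at most one, so

$$\mathbb E\sum_{b'>b}r_{b'}^2\operatorname{Cov}_{b'}(\xi_b,\xi_{b'})^2\le1.\tag{14}$$

For $b<b'$, conditioning on the scores before $b'$ gives

$$\mathbb E\big[a_b(\xi_b-\bar\phi_b)\,a_{b'}(\xi_{b'}-\bar\phi_{b'})\big]=\mathbb E\big[a_ba_{b'}\operatorname{Cov}_{b'}(\xi_b,\xi_{b'})\big].$$

Here $|a_ba_{b'}|\le O(\rho^3)\,r_{b'}$. By (14) and the Cauchy–Schwarz inequality, these terms sum over $b'>b$ to $O(\rho^3\sqrt\ell)$. Consequently,

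$$\mathbb E\Big(\sum_ba_b(\xi_b-\bar\phi_b)\Big)^2=O(\ell\rho^4+\ell^{3/2}\rho^3)=O\big((\ln m)^{3/2}\big).$$

Chebyshev's inequality now shows that $\sum_{b<\nu}X_b\le(1-\varepsilon/4)\ln m$ with probability $1-o(1)$. On that event, the true $\beta_i$ has posterior mass at most $m^{-\varepsilon/4}<\delta$ before block $\nu$.

On the other hand, given any observed history with $M_\nu>\delta$, the true value has mass above $\delta$ with probability at least $\delta$. Hence $\delta\,P(M_\nu>\delta)=o(1)$, uniformly over segments. Since $\delta$ can be arbitrarily small, the claim follows.

All half-widths in block $b$ are determined by the earlier scores. Applying (11) conditionally on those scores, and using (12), we obtain uniformly over the learning blocks

$$\mathbb E[A_b+\phi_b\bar e_b]\ge\mathbb E[r_b(1-\phi_b^2)]-o(\rho).$$

**Step 3: the remaining blocks.**

Here every model outputs $q^\circ$. Draw independent uniform variables $U_b$ on $[0,1]$, independent of $\beta$. Put $\xi_b=1$ if $U_b\le(1+\phi_b)/2$, and $\xi_b=-1$ otherwise. Draw $S_b$ from $G^{\xi_b}$ with $r=r_b$ and cut $c_b=q^\circ-\phi_br_b/L$. Throughout the block,

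$$L^2\Delta_t^2=r_b^2(\xi_b-\phi_b)^2\le4\rho^2/\varepsilon^2.$$

Call this quantity the cost of the block. Once the accumulated cost exceeds $\rho^2n'-4\rho^2/\varepsilon^2$, switch permanently to the neutral law. The total cost is then at most $\rho^2n'$, and (8) gives $\sum_t\Delta_t^2\le T\sigma^2$ on every path. So the process is admissible for each fixed value of $(\beta,U)$.

Condition on $\beta$, the earlier scores and the earlier variables $U_b$. Before the switch, $\xi_b$ has mean $\phi_b$. Thus the cost has mean $u_b$, and (11) applies with $\bar\phi=\phi_b$. After the switch, we still have $A_b+\phi_b\bar e_b\ge0$. The shortfall in (10) from these blocks is therefore at most $n'(\rho/\varepsilon)P(\text{switch})$.

If $n'\le n(\ln m)^{-1/4}$, this shortfall is $o(n\rho)$. Otherwise $\rho^2n'\ge v(\ln m)^{3/4}$. By (9), a switch then requires the accumulated cost to exceed the sum of its conditional means by at least $\varepsilon\rho^2n'/2$. This stopped martingale has variance $O(n'\rho^4)$, so $P(\text{switch})=O(1/n')=o(1)$. Together with Step 2, this proves (10).

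**Step 4: choice of the controls.**

Put $\rho_\varepsilon=\sqrt{1-\varepsilon}\,\rho$. By passing to subsequences, we may assume that $\rho/\kappa$ has a limit in $[0,\infty]$.

*Case 1: $\rho/\kappa\to\infty$, which includes $B=\infty$.* Take $r_b=\rho_\varepsilon$ and $\phi_b=0$. Then (9) holds, and (10) and (4) give

$$\frac1n\sum_b\mathbb EA_b\ge(1-\varepsilon-o(1))\,\mathcal V(\rho,\kappa).$$

In the other two cases $\rho=O(\kappa)$, and we use the validity of the rule. Define

$$x_b=\frac1B\sum_{b'<b}\bar g_{b'}\in[-1,1].$$

We will take $\phi_b=\Phi_b'(x_b)$ for convex functions $\Phi_b:[-1,1]\to[0,1]$. They will be determined by the earlier scores and will have uniformly bounded second and third derivatives. Taylor's formula gives

$$-\phi_b\bar g_b=\frac{\Phi_b''(x_b)\bar g_b^2}{2B}-B\big[\Phi_b(x_{b+1})-\Phi_b(x_b)\big]+O(B^{-2}).$$

Condition on $(\beta,U)$ and the earlier scores. Then $\bar g_b$ has mean $\bar e_b$. Let $g^*$ be the centered coverage indicator of a true conditional quantile of $S_b$. Its second moment is $v$, and $|g_t-g^*|$ has mean $|e_t|$. Since $|\bar g_b^2-(g^*)^2|\le2|\bar g_b-g^*|$, the conditional second moment of $\bar g_b$ is at least $v-2A_b$. Combining these facts with (10) yields

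$$(1+O(B^{-1}))\sum_b\mathbb EA_b\ge\sum_b\mathbb E\Big[r_b(1-\phi_b^2)+\frac\kappa2\Phi_b''(x_b)\Big]-B\Big(1+\mathbb E\sum_{b<n}\|\Phi_{b+1}-\Phi_b\|_\infty\Big)-o(n\kappa).\tag{15}$$

Also $n\kappa^2\to\infty$, so $B=v/\kappa=o(n\kappa)$.

*Case 2: $\rho/\kappa\to0$.* Take $r_b=0$ and $\Phi_b(x)=x^2/2$. Then (15) gives $n^{-1}\sum_b\mathbb EA_b\ge(1-o(1))\kappa/2$. In this case $\mathcal V(\rho,\kappa)=(1+o(1))\kappa/2$, by (4) and by taking $\theta$ arbitrarily small in (3).

*Case 3: $\rho/\kappa$ has a finite positive limit.* The rule now influences how quickly the budget (9) is used, so we adjust $r_b$ in response. Put $\gamma=\rho^2/\sqrt{\ln m}$ and $\mu_1=\varepsilon$. Given $\mu_b$, define $r_b$, $\theta_b\in(0,\pi/2)$ and $\Phi_b$ by

$$r_b=\frac{\rho_\varepsilon}{\mu_b}=\kappa\theta_b\tan\theta_b,\qquad \Phi_b(x)=\int_0^x\frac{\tan(\theta_bx')}{\tan\theta_b}\,dx'.$$

Then update

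$$\chi_b=\frac{u_b}{\rho_\varepsilon^2}-1,\qquad \mu_{b+1}=\max\{\varepsilon,\ \mu_b+\gamma\chi_b\}.$$

We have $|\chi_b|\le\varepsilon^{-2}$, and $\chi_b\le0$ whenever $\mu_b\ge1$. Since $\gamma\to0$, it follows that $\mu_b\in[\varepsilon,2]$. Summing $\gamma\chi_b\le\mu_{b+1}-\mu_b$ over $\mathcal I$ gives $\sum_{b\in\mathcal I}\chi_b\le2/\gamma$, which implies (9).

The angles $\theta_b$ stay in a fixed compact subinterval of $(0,\pi/2)$ and are uniformly Lipschitz functions of $\mu_b$. The derivatives of $\Phi_b$ are therefore uniformly bounded, and $\|\Phi_{b+1}-\Phi_b\|_\infty=O(\gamma)$. Since $B\gamma=o(\kappa)$, both subtracted terms in (15) are $o(n\kappa)$.

Differentiation gives $\kappa\Phi_b''(x_b)=\kappa\theta_b\cot\theta_b+r_b\phi_b^2$. Therefore

$$r_b(1-\phi_b^2)+\frac\kappa2\Phi_b''(x_b)=\frac{\kappa\theta_b}{\sin2\theta_b}+\frac{u_b}{2r_b}\ge\mathcal V(\rho_\varepsilon,\kappa)+\frac{\rho_\varepsilon}2\mu_b\chi_b.\tag{16}$$

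The update also gives $(\mu_{b+1}-\varepsilon)^2\le(\mu_b-\varepsilon+\gamma\chi_b)^2$. Summing this inequality, and using $\mu_1=\varepsilon$ and $\chi_b\ge-1$, we obtain

$$\sum_b\mu_b\chi_b\ge-\varepsilon n-\frac{n\gamma}{2\varepsilon^4}.$$

Substitute this and (16) into (15), and apply (4). The result is

$$\frac1n\sum_b\mathbb EA_b\ge\Big(1-\frac{3\varepsilon}2-o(1)\Big)\mathcal V(\rho,\kappa).$$

This last inequality now holds in all three cases. We have $\mathrm{MACE}\ge(n+1)^{-1}\sum_bA_b$, and some fixed value of $(\beta,U)$ gives at least the average expected MACE. Since $\varepsilon$ is arbitrary, the minimax MACE for the grid is at least $(1-o(1))\mathcal V(\rho,\kappa)$ under (7).

**Step 5: choice of the grid.**

Let $\rho$ again be as in Theorem 3.5, and write $\rho_\Gamma$ for the quantity in (7). By (4), it suffices to choose a grid with $m\to\infty$, $m\rho\to0$ and $(1-o(1))\rho\le\rho_\Gamma\le\rho$.

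For (a), take $m=\lfloor\min\{\rho^{-1/2},\ln N\}\rfloor$ and $d=\lfloor\ln N/\ln m\rfloor$. The grid has at most $N$ models, and $d\ln m\ge\ln N-\ln\ln N$. All three requirements follow.

For (b), recall that $n_d=T/(hd)$, and take $m=\lfloor1/(\rho\ln(1/\rho))\rfloor$. Then $m\to\infty$ and $m\rho\to0$. Since $\rho^2\ge v\ln n_d/n_d$, eventually $m\le\sqrt{n_d}$, so $\rho_\Gamma\le\rho$.

If $\rho\le\ln n_d/\sqrt{n_d}$, then $2\ln m\ge(1-o(1))\ln n_d$. Otherwise $v\ln n_d/n_d\le\rho^2/\ln n_d$, so $L^2\sigma^2\ge(1-o(1))\rho^2$. In either case $\rho_\Gamma\ge(1-o(1))\rho$, which completes the proof. ∎
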